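# Surrogate Minimization by ULS: A Short Proof Without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen (2009) showed that their boosting algorithm ULS, run over a finite set of features, converges to the infimum of any permissible convex surrogate whose generator has a derivative with range $\mathbb R$. Their proof relies on auxiliary functions and, through them, on a duality theorem for Bregman divergences. We give a self-contained proof that needs only the Bolzano–Weierstrass theorem and the fact that a stationary point of a convex function is a minimum. The idea is to let the margins converge along a subsequence and to discard the examples whose margin becomes infinite. The proof covers greedy and totally corrective boosting, whether or not the infimum is attained, with exact steps when these exist and with asymptotically exact descent steps in general. The same lemma determines exactly which selections of features lead to convergence.

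**Index Terms**—Boosting, permissible surrogates, linear separators, coordinate descent.

## 1 INTRODUCTION

Boosting builds a linear separator by adjusting a few coefficients at a time, so as to decrease a convex surrogate of the empirical risk. It is not obvious that this drives the surrogate to its infimum, because the infimum need not be attained and the coefficients may diverge. The main theorem of Nock and Nielsen [1, Theorem 1] states that their algorithm ULS does so for every permissible surrogate whose generator has a derivative with range $\mathbb R$.

Earlier proofs of such results follow three routes. The first works on the weights of the examples. The proof in [1] derives a Pythagorean identity, obtains an auxiliary function from it, and appeals to Collins et al. [2], who rely on the duality theorem of Della Pietra et al. [3]. A self-contained version for the exponential loss is in [4, Chapter 8]. The analyses of dual coordinate ascent [5], [6] and of successive Bregman projections [7] are of a similar primal-dual nature.

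The second route is quantitative [8], [9], [10], [11]. It bounds the progress of each step, and then controls the growth of the coefficients or the distance to a dual feasible set. It yields rates, but needs a particular loss or assumptions on second derivatives, which a permissible surrogate need not satisfy.

The third route, due to Dudík et al. [12], is the closest to ours. It compactifies the space of coefficients into *astral space*, and proves that descent methods converge when the extended objective is continuous.

In this paper, we prove the theorem from one elementary lemma: as long as the surrogate stays bounded, the gain available from refitting a set of features tends to zero if and only if their edges do. One direction replaces the estimate of progress, and the other replaces the duality theorem. Both come from a single passage to the limit. We use no dual problem, no Bregman projection, no second derivative, and no limit of the coefficients.

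The ingredients have precedents. The separation of finite from infinite margins appears in the decomposition lemma of [10] and in the hard core of [11]. The limit function in our proof is a concrete version of the reductions of [12, Section 7.2]. Convex functions whose stationary sequences are minimizing were studied in [13]; see also [12, Section 18.6]. Our contribution is the short argument: *any* limit point of the margins will do, so none of this structure theory is needed.

Section 2 gives definitions, and Section 3 records the shape of the loss. Section 4 proves the theorem and then briefly treats decision trees. Section 5 concludes.

## 2 DEFINITIONS

We are given a sample $\mathcal S$ of $m$ examples $(o_i,y_i^*)$, with $y_i^*\in\{-1,+1\}$. Following [1], a continuous function $\phi:[0,1]\to\mathbb R$ is *permissible* if it is strictly convex, differentiable on $(0,1)$, and symmetric about $1/2$, with $a_\phi=-\phi(0)\ge0$. Put $b_\phi=\phi(0)-\phi(1/2)>0$ and

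$$\phi^\star(z)=\max_{p\in[0,1]}\{pz-\phi(p)\},\qquad \psi(z)=\phi^\star(z)-a_\phi. \tag{1}$$

The *permissible convex surrogate* (PCS) of a real-valued classifier $H$ is

$$\varepsilon^\phi(\mathcal S,H)=\frac1{b_\phi}\sum_{i=1}^m\psi\big(-y_i^*H(o_i)\big). \tag{2}$$

Continuity at $0$ and $1$ is implicit in [1]. It is no restriction, since replacing the two endpoint values by the limits of $\phi$ alters the PCS of [1] only by an increasing affine map.

## 3 THE SHAPE OF PERMISSIBLE SURROGATES

Until Section 4.2, we make the standing assumption of [1, Section 4.1], namely that $\phi'$ maps $(0,1)$ onto $\mathbb R$. Let $g$ be the inverse of $\phi'$. The following standard facts are all that we need about the loss.

**Lemma 1.** *The function $\psi$ is nonnegative, convex, and $1$-Lipschitz, with continuous derivative $\psi'=g$. Both $\psi$ and $g$ tend to $0$ at $-\infty$, and $\psi(z)\ge z$ for all $z$.*

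**Proof.** The map $g$ is an increasing bijection from $\mathbb R$ onto $(0,1)$, so it is continuous and tends to $0$ at $-\infty$. The maximum in (1) is attained at $p=g(z)$, whence

$$g(z)(z'-z)\le\psi(z')-\psi(z)\le g(z')(z'-z).$$

Thus $\psi'=g$, and $\psi$ is convex and $1$-Lipschitz. Taking $p=0$ and $p=1$ in (1) gives $\psi(z)\ge\max\{0,z\}$. For $z\le0$, we have $\psi(z)\le\phi(0)-\phi(g(z))$, which tends to $0$ as $z\to-\infty$. ∎

## 4 MINIMIZATION OF PERMISSIBLE SURROGATES

### 4.1 Linear Separators

#### 4.1.1 Definitions

Let $h_1,\dots,h_T$ be real-valued features, let $[T]=\{1,\dots,T\}$, and let $M$ be the $m\times T$ matrix with entries $m_{it}=-y_i^*h_t(o_i)$. The PCS of $H=\sum_t\alpha_th_t$ is $L(\alpha)/b_\phi$, where

$$L(\alpha)=\sum_{i=1}^m\psi\big((M\alpha)_i\big),\qquad \nabla L(\alpha)=M^\top g(M\alpha).$$

Here $g$ acts componentwise. For $A\subseteq[T]$, let $\mathbb R^A$ denote the set of vectors of $\mathbb R^T$ that vanish outside $A$.

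> **Algorithm ULS** [1]. Start from $\alpha_1=0$. For $j=1,2,\dots$:
>
> 1. Compute the weights $w_j=g(M\alpha_j)$.
> 2. Select a set of features $\mathcal T_j\subseteq[T]$.
> 3. Pick $\delta_j\in\mathbb R^{\mathcal T_j}$ such that $\partial_tL(\alpha_j+\delta_j)=0$ for all $t\in\mathcal T_j$.
> 4. Set $\alpha_{j+1}=\alpha_j+\delta_j$.

In [1], the algorithm is written with the operation $x\diamond p=g(x+\phi'(p))$. Since $\phi'(1/2)=0$, Steps 1 and 3 are exactly (34) and (35) there. The algorithm presupposes that Step 3 has a solution; Section 4.1.4 treats the case in which it has none.

We define the *edge* of a feature $t$ and the *gain* of a set $A$ by

$$e_t(\alpha)=|\partial_tL(\alpha)|,\qquad G_A(\alpha)=L(\alpha)-\inf_{\delta\in\mathbb R^A}L(\alpha+\delta),$$

and write $G_t$ for $G_{\{t\}}$. Gains are nonnegative and nondecreasing in $A$, and $G_{[T]}(\alpha)=L(\alpha)-\inf L$.

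Step 2 follows classical or totally corrective boosting. Classical boosting selects one feature, of largest edge or of largest gain. Totally corrective boosting also refits the earlier features, and its version $\mathcal T_j=\{1,\dots,\min(j,T)\}$ eventually selects all of them. To cover these cases together, we call the selection *greedy* if, for some fixed $\rho>0$ and all large $j$, the set $\mathcal T_j$ contains a feature $t_j$ that meets a fixed one of the two criteria

$$e_{t_j}(\alpha_j)\ge\rho\max_te_t(\alpha_j),\qquad G_{t_j}(\alpha_j)\ge\rho\max_tG_t(\alpha_j). \tag{3}$$

All other selections are dealt with in Section 4.1.3.

#### 4.1.2 Convergence of ULS

**Lemma 2.** *Let $A\subseteq[T]$, and let $(x_k)$ be a sequence in $\mathbb R^T$ along which $L$ is bounded. Then*

$$G_A(x_k)\to0\iff e_t(x_k)\to0\ \text{ for all }t\in A.$$

**Proof.** If the equivalence failed, one of $G_A(x_k)$ and $\sum_{t\in A}e_t(x_k)$ would tend to $0$ while the other stayed above a positive constant along a subsequence. This would persist along every further subsequence, so we are free to extract one.

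The entries of $z_k=Mx_k$ are bounded above, since $z_{k,i}\le\psi(z_{k,i})\le L(x_k)$. We may thus assume that each $z_{k,i}$ converges to some $u_i\in[-\infty,\infty)$. Keep only the examples in $I=\{i:u_i>-\infty\}$, and define the convex differentiable function

$$\Lambda(\delta)=\sum_{i\in I}\psi\big(u_i+(M\delta)_i\big).$$

Since $\psi$ and $\psi'$ are continuous and vanish at $-\infty$,

$$L(x_k+\delta)\to\Lambda(\delta)\ \text{ for each }\delta,\qquad e_t(x_k)\to|\partial_t\Lambda(0)|. \tag{4}$$

Since $\psi$ is nonnegative and $1$-Lipschitz,

$$L(x_k+\delta)\ge\Lambda(\delta)-\sum_{i\in I}|z_{k,i}-u_i|\quad\text{for all }\delta. \tag{5}$$

The upper limit of $\inf_{\delta\in\mathbb R^A}L(x_k+\delta)$ is at most $\inf_{\mathbb R^A}\Lambda$ by (4), and its lower limit is at least $\inf_{\mathbb R^A}\Lambda$ by (5). Hence

$$G_A(x_k)\to\Lambda(0)-\inf_{\mathbb R^A}\Lambda .$$

By convexity, this limit is zero if and only if $\partial_t\Lambda(0)=0$ for all $t\in A$. By (4), this is the claim. ∎

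**Theorem 1** (Nock and Nielsen). *Let $\phi$ be permissible with $\operatorname{im}(\phi')=\mathbb R$, and let $M$ be any real $m\times T$ matrix. Every run of ULS with greedy selection, in particular with classical or totally corrective boosting, satisfies*

$$L(\alpha_j)\to\inf_{\alpha\in\mathbb R^T}L(\alpha).$$

*In the terminology of [1], ULS is a Universal Minimization Algorithm.*

**Proof.** By convexity, Step 3 minimizes $L$ over $\alpha_j+\mathbb R^{\mathcal T_j}$. So $L(\alpha_j)$ is nonincreasing. It is also nonnegative, whence

$$G_{\mathcal T_j}(\alpha_j)=L(\alpha_j)-L(\alpha_{j+1})\to0. \tag{6}$$

In particular, $G_{t_j}(\alpha_j)\to0$. Lemma 2, applied for each $t$ along the rounds with $t_j=t$ (if there are infinitely many), gives $e_{t_j}(\alpha_j)\to0$ as well. By (3), either all the edges $e_t(\alpha_j)$ or all the gains $G_t(\alpha_j)$ tend to $0$. In the second case, Lemma 2 shows that all the edges do too. Lemma 2 with $A=[T]$ now gives $L(\alpha_j)-\inf L\to0$. ∎

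The proof of the main theorem is complete. The remainder of the paper consists of complements.

#### 4.1.3 Arbitrary Selection of Features

Since [1] leaves some freedom in Step 2, we also determine all the selections that succeed. They include every selection that returns to each feature infinitely often, such as a cyclic one. Free orders of this kind are studied in [6], [7], and the device of waiting for the first step outside a maximal set is borrowed from the literature on random projections (see [7]).

**Theorem 2.** *Let $\phi$ and $M$ be as in Theorem 1, and let the sets $\mathcal T_j$ be arbitrary. A run of ULS satisfies $L(\alpha_j)\to\inf L$ if and only if $e_t(\alpha_j)\to0$ for every feature $t$ that is selected only finitely often. In that case, the weights $w_j$ converge to a vector of $\operatorname{Ker}M^\top$.*

**Proof.** If $L(\alpha_j)\to\inf L$, all the edges tend to $0$ by Lemma 2.

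Conversely, let $N$ be the set of features selected finitely often, and suppose that their edges tend to $0$. By Lemma 2, $G_N(\alpha_j)\to0$. So there is a maximal set $A\supseteq N$ with $\liminf_jG_A(\alpha_j)=0$.

Suppose that $A\ne[T]$. Then there are infinitely many *exits*, that is, rounds $j$ with $\mathcal T_j\not\subseteq A$. Any other round leaves the set $\alpha_j+\mathbb R^A$ unchanged and does not increase $L$, so it does not increase $G_A$. Take a subsequence of rounds along which $G_A(\alpha_j)\to0$, and replace each of them by the first exit at or after it. We obtain a sequence of exits along which $G_A(\alpha_j)\to0$.

Some $t\notin A$ is selected at infinitely many of these exits, and along those $G_t(\alpha_j)\to0$ by (6). By Lemma 2, the edges of all features in $A\cup\{t\}$ tend to $0$ along them, and hence so does $G_{A\cup\{t\}}(\alpha_j)$. This contradicts maximality. Thus $A=[T]$, and $L(\alpha_j)\to\inf L$ because $L(\alpha_j)$ is monotone.

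Finally, when all the edges tend to $0$, every cluster point of the bounded sequence $(w_j)$ lies in $\operatorname{Ker}M^\top$. If $w_{j_k}\to v$ and $w_{l_k}\to v'$, we therefore have

$$\sum_i(v_i-v'_i)\big((M\alpha_{j_k})_i-(M\alpha_{l_k})_i\big)=0.$$

Since $g$ is increasing, every term with $v_i\neq v'_i$ is positive for large $k$. Hence $v=v'$. ∎

#### 4.1.4 Existence of the Steps

For a single feature whose column has entries of both signs, $L$ tends to $+\infty$ in both directions along that coordinate, so Step 3 has a solution. For several features, this sign condition does not suffice, contrary to [1, Lemma 5]. Indeed, if $M$ has columns $(1,-2)^\top$ and $(-2,1)^\top$, then $M$ is invertible and $\nabla L=M^\top g(M\alpha)$ never vanishes.

Our proofs are not affected. Fix positive tolerances $\eta_j\to0$, and let Step 3 return any $\delta_j\in\mathbb R^{\mathcal T_j}$ with

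$$L(\alpha_j)-L(\alpha_j+\delta_j)\ge\max\{0,\;G_{\mathcal T_j}(\alpha_j)-\eta_j\}.$$

Such a step always exists, and an exact step qualifies. The sequence $L(\alpha_j)$ is still nonincreasing, and we still have $G_{\mathcal T_j}(\alpha_j)\to0$. Together with $\delta_j\in\mathbb R^{\mathcal T_j}$, these are the only properties of Step 3 used above. So Theorems 1 and 2 hold for these steps too.

### 4.2 Decision Trees

The companion result [1, Theorem 3] concerns the algorithm UDT, which grows a tree over Boolean variables by splitting leaves so as to decrease

$$C=\frac1{b_\phi}\sum_k|\mathcal S_k|\big(-\phi(p_k)-a_\phi\big).$$

Here $\mathcal S_k$ is the set of examples that reach leaf $k$, and $p_k$ is the proportion of positive examples among them.

As printed, UDT accepts only splits that strictly decrease $C$, and it can then stall. On the four-point sample labeled by the parity of two variables, no first split decreases $C=4$, although the infimum is $0$. We therefore allow ties. No assumption on the range of $\phi'$ is needed here.

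**Theorem 3.** *Let $\phi$ be permissible. Starting from one leaf, repeatedly split the examples of some leaf into two nonempty parts by a variable, for as long as this is possible. Then $C$ never increases, and after at most $m-1$ splits it equals the infimum of the PCS over all classifiers.*

**Proof.** The symmetry of $\phi$ gives $\phi^\star(-z)=\phi^\star(z)-z$. Labeling leaf $k$ with $z$ therefore contributes $|\mathcal S_k|(\phi^\star(z)-p_kz-a_\phi)/b_\phi$ to (2).

By (1), $\phi^\star(z)-pz\ge-\phi(p)$, with equality at $z=\phi'(p)$ when $0<p<1$. For $p=0$, the bound is approached at $z=\phi'(q)$ as $q\to0$, since $\phi^\star(z)\le-\phi(q)$ for $q\le1/2$. The case $p=1$ is symmetric. Thus $C$ is the infimum of the PCS over all labelings of the leaves, and a split cannot increase it.

There are at most $m$ leaves. When no split remains, the examples in each leaf share one observation, so every classifier agrees on $\mathcal S$ with a labeling of the leaves. ∎

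## 5 CONCLUSION

Along a sequence of linear separators with bounded surrogate and convergent margins, the examples with infinite limit margin disappear from both the loss and its gradient. What remains is an ordinary differentiable convex function, for which stationarity and optimality coincide. This observation gives the convergence theorem for ULS under the assumptions of [1], and it characterizes the selections of features for which the conclusion holds. The argument is qualitative and gives no rate of convergence; rates under additional assumptions are studied in [1], [10], [11].
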